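# Strong Approachability without a Uniform Entry Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shani and Solan call a set strongly approachable if a player can keep the average payoff in it after some stage that is the same for all strategies of the opponent. We study *eventual approachability*, in which this stage may depend on the play, in the expected deterministic version of the game. We prove two lower bounds on its complexity. First, in a fixed finite game with payoffs in $\mathbb R^8$, it is not a Borel property of the target, even among smooth approachable convex bodies with a single tight direction. Second, when the target is a finite union of rational polytopes and strategies need not be measurable, it can express every sentence of second-order arithmetic. In particular, one such target is eventually approachable if and only if every real number is constructible.

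**Keywords:** approachability, strong approachability, vector payoffs, descriptive set theory

## 1. Introduction

In a repeated game with vector payoffs, a player approaches a set if he can make the average payoff converge to it. Blackwell [2] characterized the approachable convex sets, and Hou [7] and Spinat [15] treated general closed sets. The definition asks for convergence that is uniform over the opponent's strategies, but this requirement is immaterial. If a compact set is not approachable, the opponent can push the average payoff to a fixed distance from it infinitely often (see [7], and [17], Theorem 4.11 and Proposition 4.14).

Shani and Solan [14] asked that the average payoff lie in the set from some stage $N$ on. They characterized the convex sets for which this is possible under a smoothness assumption and a uniqueness assumption. To remove the latter they considered passing to a restricted game on a supporting hyperplane. They observed that this can produce strategies that enter the target along every play, but with no common bound $N$ ([14], Section 4.1). This suggests giving up the common bound and characterizing the weaker property, which we call *eventual approachability*.

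We show that this cannot be done by any condition of the usual kind. Under the assumptions of Theorem 14 in [14] the two properties coincide. If uniqueness alone is dropped, eventual approachability ceases to be a Borel property of a convex target, although strong approachability is always $F_\sigma$. If the target is a finite union of rational polytopes, and strategies are arbitrary functions as in [14], we determine the complexity exactly. It is that of finding the winner of a $\Sigma^0_2$ game with real moves. This is far beyond undecidability: for one explicit game and target, the answer can be changed by forcing.

Related strengthenings of approachability are studied in [1] and [6], and deciding ordinary approachability is NP-hard [11]. The closest lower bound we know is due to Le Roux, Pauly, and Raskin [10], who prove that safety games played by adding vectors from polyhedra are undecidable. It is also known that real registers combined with real quantifiers or real moves yield very complex sets (Cucker [5], Platzer [13]), and Lemma 13 below is an instance of this idea. The difficulty here is that a repeated game has no states, the players may mix their actions freely, and any finite number of visits outside the target goes unpunished.

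Section 2 contains the definitions, the results, and an example. The proofs are in Section 3, and Section 4 discusses the assumptions and the questions that remain open.

## 2. The Model and Main Results

### 2.1 Eventual Approachability

A game consists of finite action sets $\mathcal I,\mathcal J$ and a function $u:\mathcal I\times\mathcal J\to\mathbb R^d$, extended bilinearly to mixed actions. At stage $n$ the players choose $p^n\in\Delta(\mathcal I)$ and $q^n\in\Delta(\mathcal J)$, and both are then observed. The total payoff is $S^n=\sum_{i\le n}u(p^i,q^i)$ and the average payoff is $\bar g^n=S^n/n$.

A strategy is any function from finite histories to mixed actions. Against a fixed strategy of Player 1, quantifying over the strategies of Player 2 amounts to quantifying over all sequences $(q^n)$. In particular, $q^n$ may be chosen with knowledge of $p^n$.

**Definition 1** *A set $A\subseteq\mathbb R^d$ is* eventually approachable *if Player 1 has a strategy such that for every strategy of Player 2 there is $N$ with $\bar g^n\in A$ for all $n>N$. It is* strongly approachable *if, in addition, one $N$ serves for all strategies of Player 2.*

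### 2.2 Comparison with Strong Approachability

Let $R_1(p)=\{u(p,q):q\in\Delta(\mathcal J)\}$. Let $V_\lambda$ be the value of the one-shot game $G_\lambda$ in which Player 1 maximizes $\langle\lambda,u\rangle$. A unit vector $\lambda$ is a *tight direction* of a closed convex set $A$ if $V_\lambda=\inf_{a\in A}\langle\lambda,a\rangle$. In this case we write $H_\lambda=\{x:\langle\lambda,x\rangle=V_\lambda\}$. A boundary point of $A$ is *smooth* if exactly one hyperplane supports $A$ there.

**Theorem 2** ([14], Theorem 14) *Let $A$ be closed, convex, and approachable, with nonempty interior. Suppose that*

- **(H1)** *$A$ has exactly one tight direction $\lambda$;*
- **(H2)** *the set $R=R_1(p)$ is the same for all optimal actions $p$ of Player 1 in $G_\lambda$;*
- **(H3)** *all points of $R\cap H_\lambda\cap A$ are smooth.*

*Then $A$ is strongly approachable if and only if $R\cap H_\lambda\cap A\ne\emptyset$ and $A$ contains a neighborhood, relative to $R$, of each point of $R\cap H_\lambda$.*

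**Proposition 3** *Under the assumptions of Theorem 2, $A$ is eventually approachable if and only if it is strongly approachable.*

The next result bounds the complexity of strong approachability with no assumption on the shape of the target. We give the space of nonempty compact sets the Hausdorff metric.

**Proposition 4** *In every game, the strongly approachable compact sets form an $F_\sigma$ family. For rational games and finite unions of rational polytopes, strong approachability has the form $\exists N\,\forall m\,\theta$ with $\theta$ decidable.*

### 2.3 Main Results

A *tree* is a nonempty set of finite sequences of natural numbers that is closed under initial segments. It is *well-founded* if it has no infinite branch. In the Polish space of all trees, the well-founded trees form a complete coanalytic set, which is therefore not analytic ([9], Sections 27.A and 32.B).

**Theorem 5** *There are a finite game with payoffs in $\mathbb R^8$ and a Borel map $T\mapsto A_T$, from trees to compact convex sets with nonempty interior, such that:*

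1. *every $A_T$ is approachable, has exactly one tight direction, and has only smooth boundary points;*
2. *$A_T$ is eventually approachable if and only if $T$ is well-founded.*

*Hence no Borel condition on the target, and even no analytic one, characterizes eventual approachability among the convex bodies with property 1.*

These sets satisfy all the assumptions of Theorem 2 except (H2).

Our second result concerns targets with a finite description. Let $M_0,M_1,\dots$ enumerate the oracle Turing machines that have an instruction for printing a mark. In the perfect-information game $\Gamma_i$, Players I and II alternately choose elements of $\{0,1\}^{\mathbb N}$, infinitely many times. Player I wins if $M_i$, with the digits of all moves as its oracle, prints finitely many marks. These are exactly the games with real moves and an effective $\Sigma^0_2$ winning set. Put
$$\mathcal W=\{i:\text{Player I has a winning strategy in }\Gamma_i\}.$$

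**Theorem 6** *There are a finite game $G^*$ with rational payoffs, in which Player 2 has four actions, and a number $L$ with the following property. From $i$ one can compute an approachable set $A_i$, a union of $L$ rational polytopes, that is eventually approachable in $G^*$ if and only if $i\in\mathcal W$.*

*Conversely, eventual approachability of finite unions of rational polytopes in rational games is many-one reducible to $\mathcal W$.*

**Corollary 7**

1. *From every sentence $\varphi$ of second-order arithmetic one can compute an index $i$ such that ZFC proves that $A_i$ is eventually approachable in $G^*$ if and only if $\varphi$ holds.*
2. *No parameter-free formula of second-order arithmetic defines the set of $i$ for which $A_i$ is eventually approachable.*
3. *One of the sets $A_i$ is eventually approachable if and only if every real is constructible. If ZFC is consistent, it neither proves nor refutes that this set is eventually approachable.*

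The independence in part 3 is obtained by forcing, which changes no arithmetical statement. By Proposition 4, forcing cannot change the strong approachability of such a target.

### 2.4 An Example

**Example 8** Let $A=[0,3]^2$ in the following game.

| | $L$ | $R$ |
|---|---|---|
| $T$ | $(0,0)$ | $(-1,1)$ |
| $B$ | $(3,-1)$ | $(2,0)$ |

Let $b_n$ and $r_n$ be the total weights put on $B$ and on $R$ in the first $n$ stages. Then $\bar g^n\in A$ if and only if $b_n\le r_n\le 3b_n$.

Player 1 can ensure that $b_n=r_{n-1}$. The average payoff is then outside $A$ only when $r_n>3r_{n-1}$, which requires $r_{n-1}<1/2$. This happens finitely often, so $A$ is eventually approachable.

On the other hand, every strategy that eventually approaches $A$ keeps $b_n\le r_{n-1}$, since otherwise Player 2 plays $L$ forever. By putting weight $4^{n-m}$ on $R$ at stages $n=1,\dots,m$, Player 2 keeps the average payoff outside $A$ during all these stages. So $A$ is not strongly approachable.

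In this example a concession by Player 2, however small, gives Player 1 a capital that he can put at risk. Both constructions below use this feature.

## 3. Proofs

For Theorem 5 we let Player 1 risk his small capital in bets on the long-run frequency of one of Player 2's choices. Either the capital becomes large, and he wins, or Player 2 in effect commits to a single frequency $\psi^*$. The target is shaped so that such a commitment helps Player 2 only if $\psi^*$ encodes a branch of the tree.

For Theorem 6 the total payoff stores the configuration of a machine. Player 2 can freeze an illegal step forever. If he interferes with a legal step, he hands Player 1 a capital with which to win.

### 3.1 Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Let $A$ be eventually approachable, and suppose that some $z\in R\cap H_\lambda$ is not in $A$. By (H2), Player 2 can answer each optimal action of Player 1 so that the stage payoff is $z$. He answers the first nonoptimal action so that $\langle\lambda,u\rangle<V_\lambda$, and afterwards he plays optimally in $G_\lambda$. The average payoff is then never in $A$, a contradiction. So the nonempty set $R\cap H_\lambda$ is contained in $A$.

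Fix $z\in R\cap H_\lambda$ and a vertex $v$ of $R$. Then $z+\varepsilon(v-z)\in A$ for all small $\varepsilon>0$. This follows from convexity if $v\in H_\lambda$, and from (H3) otherwise. Hence $A$ contains $z+\varepsilon(R-z)$ for some $\varepsilon>0$. This set is a neighborhood of $z$ in the polytope $R$, so Theorem 2 applies. ∎

**Proof of Proposition 4.** Fix $N$. For $0\le n\le m$, let $W^m_n(A)$ be the set of $S\in\mathbb R^d$ such that:

- (a) $S\in nA$, if $n>N$;
- (b) if $n<m$, some $p$ satisfies $S+u(p,q)\in W^m_{n+1}(A)$ for all $q$.

These sets decrease with $m$. By backward induction and the compactness of $\Delta(\mathcal I)$, the relation $S\in W^m_n(A)$ is closed in $(A,S)$.

If $A$ is strongly approachable with this $N$, then $0\in W^m_0(A)$ for all $m$. Conversely, let $S\in\bigcap_mW^m_n(A)$. The sets of actions that witness (b) are nonempty, compact, and decreasing in $m$. So a single action keeps the total payoff in $\bigcap_mW^m_{n+1}(A)$.

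Thus $A$ is strongly approachable if and only if there is $N$ such that $0\in W^m_0(A)$ for all $m$. For given $N$ and $m$ this condition is closed in $A$, and for rational data it is decidable by Tarski's theorem [16]. ∎

### 3.2 The Convex Construction

We first define a game with payoffs in $\mathbb R^7$. Player 1 chooses a point $(m_0,m_1,m_2,b,\alpha,\beta,c,c')$ of the polytope
$$m_0,m_1,m_2\ge0,\quad m_0+m_1+m_2=1,\quad |b|\le m_1,\quad \alpha,\beta,c,c'\in[-1,1].$$
Player 2 chooses $(t,s,\gamma)\in[0,1]\times[-1,1]\times[0,1]$.

The total payoff is written $(P,v,w,x,y)$. Here $P$ is a polynomial of degree at most two in a variable $\psi$, identified with its three coefficients. The stage payoff is
$$\Delta P(\psi)=\gamma+(\alpha+\beta\psi)(t-\psi),$$
$$\Delta v=m_0\gamma+c,\qquad \Delta w=m_2s+c',\qquad \Delta x=m_1s,\qquad \Delta y=bs+m_0.$$
It lies in $[-2,2]^7$ and is affine in each player's choice. So this is a finite game whose pure actions are the vertices of the two polytopes.

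Assign a closed interval $U_\nu$, of length $\ell_\nu>0$, to every finite sequence $\nu$ of natural numbers. Start with $U_\emptyset=[0,1/2]$. Given $U_\nu$, let $[l_\nu,r_\nu]$ be the concentric interval of length $\ell_\nu^8$. Assign to the immediate extensions of $\nu$ pairwise disjoint subintervals of $[l_\nu,r_\nu]$.

For a tree $T$, let $C_T$ be the closed convex cone defined by
$$v=0,\tag{1}$$
$$|w|\le P(\psi)\qquad\text{for all }\psi\in[0,1],\tag{2}$$
$$|x|-y\le \ell_\nu^{-2}\bigl(P(l_\nu)+P(r_\nu)\bigr)\qquad\text{for all }\nu\in T.\tag{3}$$
Put $K_T=C_T\cap[-2,2]^7$. Then $\bar g^n\in K_T$ if and only if $S^n\in C_T$.

The first lemma describes the bets. It uses the standard follow-the-leader forecast for the square loss ([4], Chapter 3), with decreasing weights.

**Lemma 9** *Suppose that at some stage $P$ is a constant $\kappa\in(0,1]$, and let $P_k$ be its value $k$ stages later. Player 1 can choose $\alpha$ and $\beta$ so that $P_k\ge0$ on $[0,1]$ for all $k$, and along every play one of the following holds:*

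1. *$\min_{[0,1]}P_k\ge1$ for some $k\ge1$;*
2. *there is $\psi^*\in[0,1]$ such that $P_k(\psi)\ge\frac{\kappa^2}{40}k^{3/4}(\psi-\psi^*)^2$ for all $k$ and all $\psi\in[0,1]$.*

**Proof.** Let $a_k=\frac\kappa5k^{-1/4}$ and $\tau_k=a_1+\dots+a_k$, so that $\tau_k\ge\frac\kappa5k^{3/4}$. Let $t_1,t_2,\dots$ be Player 2's choices of $t$ in the following stages. Put $f_1=0$ and $f_{k+1}=\tau_k^{-1}\sum_{i\le k}a_it_i$. At the $k$-th of these stages Player 1 takes $\alpha+\beta\psi=a_k(f_k-\psi)$.

Let $E_k=\min_{\psi\in\mathbb R}\sum_{i\le k}a_i(t_i-\psi)^2$, with $E_0=\tau_0=0$. The first $k-1$ terms of this sum add up to $E_{k-1}+\tau_{k-1}(\psi-f_k)^2$. Hence
$$E_k-E_{k-1}=\frac{a_k\tau_{k-1}}{\tau_k}(t_k-f_k)^2,$$
and therefore
$$\sum_{i\le k}a_i(t_i-f_i)^2-E_k=\sum_{i\le k}\frac{a_i^2}{\tau_i}(t_i-f_i)^2\le\frac\kappa5\sum_{i\ge1}i^{-5/4}\le\kappa .$$
Put $D_k(\psi)=\sum_{i\le k}a_i(f_i-\psi)^2$. Since $\gamma\ge0$ and
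$$2(f-\psi)(t-\psi)=(f-\psi)^2+(t-\psi)^2-(t-f)^2,$$
we obtain
$$2P_k(\psi)\ge\kappa+D_k(\psi).\tag{4}$$
In particular $P_k\ge0$.

Suppose that alternative 1 fails. By (4), the decreasing compact sets $\{\psi\in[0,1]:D_k(\psi)\le2\}$ are nonempty. Let $\psi^*$ belong to all of them. Then
$$\tau_k(\psi-\psi^*)^2\le2D_k(\psi)+2D_k(\psi^*)\le\frac4\kappa\bigl(D_k(\psi)+\kappa\bigr)\le\frac8\kappa P_k(\psi),$$
which gives alternative 2. ∎

**Lemma 10** *If $T$ is well-founded, then $K_T$ is eventually approachable.*

**Proof.** At every stage Player 1 sets $c=-v$ and $c'=-w$, where $v$ and $w$ are the current totals. After the stage we have $v=m_0\gamma$ and $w=m_2s$, so this choice is always feasible. He plays in three phases.

*Phase 1.* He plays $m_0=1$ and $\alpha=\beta=0$, up to and including the first stage at which $\gamma>0$. If there is no such stage, then $S^n=(0,0,0,0,n)\in C_T$ for all $n$. Otherwise the phase ends with $P$ equal to a constant $\kappa\in(0,1]$, with $x=0$, and with $y\ge0$.

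*Phase 2.* He plays $m_1=1$ and chooses $\alpha,\beta$ as in Lemma 9. He chooses $b$ so that after $k$ stages of the phase
$$|x|-y\le C\sqrt k,\tag{5}$$
where $C$ is an absolute constant. This is the usual regret bound for two experts. It follows from Blackwell's theorem [2], applied to the payoff $((1-b)s,(-1-b)s)$ and the nonpositive quadrant. The phase ends after the first of its stages at which $\min_{[0,1]}P\ge1$.

Suppose that it never ends. Then (1) and (2) hold throughout the phase, and alternative 2 of Lemma 9 provides a point $\psi^*$. We claim that
$$\eta:=\inf_{\nu\in T}\ \ell_\nu^{-2}\bigl((l_\nu-\psi^*)^2+(r_\nu-\psi^*)^2\bigr)>0 .$$
Each term is positive because $l_\nu\ne r_\nu$. If $\psi^*\notin U_\nu$, then one of $l_\nu,r_\nu$ is at distance at least $\ell_\nu/2$ from $\psi^*$, so the term is at least $1/4$. The nodes $\nu\in T$ with $\psi^*\in U_\nu$ form a chain, which is finite because $T$ is well-founded. This proves the claim.

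The right-hand side of (3) is therefore at least $\eta\kappa^2k^{3/4}/40$ for every $\nu\in T$. By (5), condition (3) holds for all large $k$.

*Phase 3.* He sets $\alpha=\beta=0$, so that $P\ge1$ on $[0,1]$ from now on. He plays $m_0=1$ until $y\ge|x|$, which takes finitely many stages, and then he plays $m_2=1$ forever. From then on $v=0$, $|w|\le1$, and $|x|-y\le0$. Thus (1)–(3) hold. ∎

**Lemma 11** *If $T$ has an infinite branch, then $K_T$ is not eventually approachable.*

**Proof.** Let $\psi^*$ lie in $[l_\nu,r_\nu]$ for every $\nu$ on the branch. Restrict Player 2 at stage $n$ to the four choices
$$t=\psi^*,\qquad s\in\{-1,1\},\qquad\gamma\in\{0,2^{-n-1}\}.$$
Whatever Player 1 does, after $n$ stages
$$P(\psi)\le\tfrac12+2n|\psi-\psi^*|\qquad\text{for all }\psi\in[0,1].\tag{6}$$

Suppose that Player 1 follows a strategy that eventually approaches $K_T$. There is a restricted history $h$ all of whose proper restricted extensions have total payoff in $C_T$. Otherwise successive extensions would produce a play that is outside $C_T$ infinitely often. (This is the locking-sequence argument of Blum and Blum [3].) Let $n_0$ be the length of $h$.

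Consider Player 1's action after $h$, or after any restricted extension of $h$. Both values of $\gamma$ lead to $v=0$, so $m_0=0$. By (2) and (6), both values of $s$ lead to $|w|\le P(\psi^*)\le1/2$, so $m_2\le1/2$. Hence $m_1\ge1/2$.

After $h$, let Player 2 take $\gamma=0$ and draw the signs $s$ independently and uniformly. Then $x$ and $y$ are martingales. Let $Y$ be the change in $x$ during the next $k$ stages. The increments are conditionally symmetric, with absolute values in $[1/2,1]$. By induction on $k$, we have $k/4\le\mathbb EY^2\le k$ and $\mathbb EY^4\le3k^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt k}{14}.$$
At the end of $h$ we have $|x|,|y|\le n_0$. So at every stage $n>n_0$,
$$\mathbb E\bigl(|x|-y\bigr)\ge\frac{\sqrt{n-n_0}}{14}-2n_0.\tag{7}$$

Now take $\nu$ on the branch and $n=\lfloor\ell_\nu^{-8}\rfloor$, with $\nu$ so long that $n>n_0$. By (6), $P(l_\nu)$ and $P(r_\nu)$ are at most $5/2$ at stage $n$. So (3) gives $|x|-y\le5\ell_\nu^{-2}$ on every restricted extension of $h$ of length $n$. The right-hand side of (7) is of order $\ell_\nu^{-4}$, and $\ell_\nu\to0$ along the branch. This is a contradiction. ∎

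### 3.3 Proof of Theorem 5

Add an eighth payoff coordinate that is always $0$. Let $B$ be the closed unit ball in $\mathbb R^8$ with center $(0,\dots,0,1)$, and put
$$A_T=(K_T\times\{0\})+B.$$
This set is compact and convex, with nonempty interior. Each of its boundary points lies on a ball contained in $A_T$, and is therefore smooth. The points of $A_T$ whose last coordinate is $0$ are exactly those of $K_T\times\{0\}$. So property 2 follows from Lemmas 10 and 11.

If Player 1 always plays $m_2=1$, $\alpha=\beta=c=0$, and $c'=-w$, then $S^n$ is within distance $1$ of $nK_T$. Hence $K_T$ and $A_T$ are approachable. For a unit vector $\lambda=(\mu,\zeta)\in\mathbb R^7\times\mathbb R$, Blackwell's condition for $K_T$ gives
$$V_\lambda\ \ge\ \min_{a\in K_T}\langle\mu,a\rangle\ =\ \min_{a\in A_T}\langle\lambda,a\rangle+1-\zeta .$$
So $\lambda$ is not tight unless $\zeta=1$. If $\zeta=1$, both $V_\lambda$ and the minimum over $A_T$ vanish. This proves property 1.

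Enumerate the finite sequences, and impose (3) only for those nodes of $T$ that are among the first $j$. The resulting compact set is a locally constant function of $T$, and it decreases to $K_T$ as $j\to\infty$. Thus $T\mapsto A_T$ is a pointwise limit of continuous maps, and is Borel. The preimage of an analytic set under a Borel map is analytic, which gives the last assertion. ∎

### 3.4 Register Programs

**Definition 12** *A* register program *has $m$ registers with values in $[0,1]$, finitely many states, and a finite set $E$ of transitions. One state $s_0$ is initial, and some states are* marked. *Each $e\in E$ leads from a state $s_e$ to a state $s'_e$. It is either an* input *transition, or an* ordinary *transition equipped with a nonempty rational polytope $D_e\subseteq[0,1]^m\times[0,1]^m$.*

*In a configuration $(s,x)$, Player I chooses $e$ with $s_e=s$, and the run moves to $(s'_e,x')$. If $e$ is ordinary, Player I chooses $x'$ subject to $(x,x')\in D_e$. If $e$ is an input transition, Player II chooses $t\in[0,1]$, and $x'=(t,x_2,\dots,x_m)$. Player I wins if the run is infinite and visits marked states finitely often.*

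**Lemma 13** *There are a register program and a computable sequence of rational vectors $x^i$ such that Player I wins from $(s_0,x^i)$ if and only if $i\in\mathcal W$.*

**Proof.** Ordinary transitions can copy a register, set it to a rational constant, or let Player I overwrite it. A counter with value $j$ is stored as $2^{-j}$. It is incremented by halving, recognized as zero by the condition $x=1$, and decremented by doubling under the condition $x\le1/2$. So a program can run any algorithm on integers [12]. The vector $x^i$ stores $i$ in one counter and has all other entries equal to $1$.

The *code* of $\xi\in\{0,1\}^{\mathbb N}$ is $\sum_{j\ge1}2\xi_j3^{-j}$. A *strict read* of a register has two transitions:

- if $x\le1/3$, report the digit $0$ and replace $x$ by $3x$;
- if $x\ge2/3$, report the digit $1$ and replace $x$ by $3x-2$.

Strict reads can be repeated forever exactly when $x$ is a code, and they then report the coded sequence. A *lenient read* has two further transitions:

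- if $1/3\le x\le1/2$, report $0$ and replace $x$ by $1$;
- if $1/2\le x\le2/3$, report $1$ and replace $x$ by $0$.

A lenient read is always possible, and its result is ambiguous only at $x=1/2$. On a code it agrees with the strict read.

Through a computable pairing function, regard a binary sequence as an array with infinitely many infinite rows. A register $h$ is meant to hold the code of an array whose initial rows are the moves made so far in $\Gamma_i$. Any entry can be obtained by strict reads of a copy of $h$. We take oracle queries to be written in unary, so that the first $n$ steps of $M_i$ inspect only the first $2n$ moves. Round $n=1,2,\dots$ runs as follows.

1. Player I chooses a number $a$, Player II inputs a number $b$, and Player I chooses a number $h'$.
2. Player II inputs a number, which is read once leniently. If the digit is $1$, the program starts an endless audit, in unmarked states. It checks digit by digit that the first $2n-2$ rows of $h'$ agree with those of $h$, and that the next two rows are given by $a$ and $b$. Each digit of $b$ is read once, leniently, and all other reads are strict. A discrepancy or an impossible read ends the run.
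3. If the digit is $0$, the program copies $h'$ to $h$ and simulates the first $n$ steps of $M_i$ with oracle $h$. It passes through a marked state if the $n$-th step prints a mark.

Suppose that $i\in\mathcal W$. Player I always resolves the ambiguity at $1/2$ in favor of $0$, so every input $b$ determines a move of Player II in $\Gamma_i$. He follows a winning strategy in $\Gamma_i$ and supplies correct codes $a$ and $h'$. An audit then runs forever with no further marks. If there is no audit, the marks are those of $M_i$. In both cases he wins.

Conversely, fix a winning strategy of Player I in the program. Let Player II input only codes in step 1, and input $0$ in step 2. In every round, $a$ must be a code and $h'$ must be a code with the correct first $2n$ rows. Otherwise the input $1$ in step 2 would end the run. The numbers $a$ therefore define a winning strategy in $\Gamma_i$. ∎

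### 3.5 Simulating a Program

**Proposition 14** *For every register program there are a finite rational game, with four actions for Player 2, and a number $L$ such that the following holds. From a rational $x^0\in[0,1]^m$ one can compute an approachable union $A(x^0)$ of $L$ rational polytopes that is eventually approachable if and only if Player I wins from $(s_0,x^0)$.*

We may assume that no transition enters $s_0$, that no transition is a loop, and that no two transitions join the same unordered pair of states. To arrange this, add a new initial state, and extend each transition by two identity transitions through new unmarked states.

**The coordinates.** Let $*$ be an extra label, called *start*. The total payoff is $(X,r,k,z,w)$. Here $k,z,w$ are real numbers, $r$ has a coordinate $r_e$ for each $e\in E\cup\{*\}$, and $X$ has a block in $\mathbb R^{1+m}$ for each state. The first coordinate of a block is its *mass*, and $\mu(X)$ is the total mass of the marked states. Let $[s,x]$ be the vector whose block $s$ is $(1,x)$ and whose other blocks vanish.

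**The actions.** Each label $e$ has a polytope $\Omega_e$ of parameters $\omega$ and a displacement $\delta_e(\omega,t)$, which is affine in $(\omega,t)$:

| label | parameter $\omega$ | $\delta_e(\omega,t)$ |
|---|---|---|
| start | $x\in[0,1]^m$ | $[s_0,x]$ |
| ordinary | $(x,x')\in D_e$ | $[s'_e,x']-[s_e,x]$ |
| input | $x\in[0,1]^m$ | $[s'_e,(t,x_2,\dots,x_m)]-[s_e,x]$ |

Player 1's actions are *wait*, *bet*, and the *moves* $(e,\omega)$ with $\omega$ a vertex of $\Omega_e$. By mixing he can play $(e,\omega)$ for any $\omega\in\Omega_e$. Player 2's actions are $0$, $1$, *call*, and *stop*. The stage payoffs are:

| | $t\in\{0,1\}$ | call | stop |
|---|---|---|---|
| $(e,\omega)$ | $\Delta X=\delta_e(\omega,t)$ | $\Delta X=\delta_e(\omega,0)$ | $\Delta r_e=\Delta k=1$ |
| bet | $\Delta k=1$ | $\Delta k=-1$ | $\Delta k=1$ |
| wait | $0$ | $0$ | $0$ |

In addition, *call* always adds $3$ to $z$, and every move with $e\ne*$ adds $1$ to $w$. All other increments are zero.

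**The target.** Let $K$ be the closed convex cone generated by $\{1\}\times[0,1]^m$. The only vector of mass zero in $K$ is $0$. For $e\in E$, let $Z_e$ be the set of $X$ whose blocks $s_e$ and $s'_e$ lie in $K$ and whose other blocks vanish. Let $Z_*=\{c[s_0,x^0]:c\ge0\}$.

The set $A(x^0)$ is the union, over $e\in E\cup\{*\}$, of the polytopes in $[-4,4]^d$ defined by
$$X\in Z_e,\qquad r_{e'}=0\ \text{ for all }e'\ne e,\tag{8}$$
$$k\ge0,\qquad \mu(X)\le k+z,\qquad k+z+w\ge\tfrac12 .\tag{9}$$
In terms of the total payoff after $n$ stages the conditions are the same, with $n/2$ in place of $1/2$.

The next lemma shows that any positive capital $k$ is enough to satisfy (9) eventually. Let $\phi(k)=2+2\ln(k/2)$ for $0<k\le2$, and $\phi(k)=k$ for $k\ge2$.

**Lemma 15** *Suppose that $k=k_0>0$ at some stage. From then on let Player 1 put weight $a=\min\{k/2,1\}$ on* bet *and the rest on* wait. *Then $X$, $r$, and $w$ no longer change, $k$ stays positive, and after $j$ more stages $k+z\ge\frac23j+\phi(k_0)$.*

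**Proof.** If Player 2 puts weight $\gamma$ on *call*, the new value of $k$ is $(1-\gamma)(k+a)+\gamma(k-a)>0$. The function $\phi$ is concave, $\phi(k)\le k$, and $\phi'(k)=\max\{2/k,1\}$. Hence
$$\phi(k+a)-\phi(k)\ge a\phi'(k+a)\ge\tfrac23,\qquad \phi(k)-\phi(k-a)\le a\phi'(k-a)\le2 .$$
By concavity, the change in $\phi(k)$ is at least $\frac23(1-\gamma)-2\gamma\ge\frac23-3\gamma$. Since $z$ increases by $3\gamma$, the sum $\phi(k)+z$ increases by at least $2/3$ at each stage. ∎

**Proof of Proposition 14.**

*Step 1: The set is approachable.* Let Player 1 use the rule of Lemma 15 from the outset, with $k+1$ in place of $k$. Since $\phi(1)>0$, the vector obtained from $S^n$ by adding $1$ to $k$ lies in $nA(x^0)$. So $\bar g^n$ is within distance $1/n$ of $A(x^0)$.

*Step 2: A winning strategy in the program yields eventual approachability.* Player 1 first plays $(*,x^0)$. He then plays the moves prescribed by a winning strategy, one per stage and with full weight. He takes the weight that Player 2 puts on action $1$ to be the input $t$.

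As long as *stop* has received no weight, $X=[s,x]$ for the current configuration, $r=0$, $k=0$, and $w=n-1$. If this lasts forever, then $\mu(X)=0$ from some stage on, and (8) and (9) eventually hold.

Otherwise, let *stop* first receive a weight $\varepsilon>0$ against a move with label $e$. After this stage, $X$ is a convex combination of its previous value and a possible result of the move, so $X\in Z_e$. Moreover $\mu(X)\le1$, $k=\varepsilon$, and $r_{e'}=0$ for all $e'\ne e$. Player 1 switches to the rule of Lemma 15. Then (8) holds forever, and (9) holds from some stage on.

*Step 3: An eventually approaching strategy obeys the rules.* Let $\sigma$ eventually approach $A(x^0)$. Call a history consistent with $\sigma$ *quiet* if Player 2 has used only mixtures of $0$ and $1$, and identify such a mixture with the weight $t$ on $1$. We claim that after every quiet history:

- (a) $r=0$, $k=z=0$, and $\sigma$ puts no weight on *bet*;
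- (b) all moves to which $\sigma$ gives positive weight have the same label;
- (c) if this label is $e$, then $X\in Z_e$ both before and after the next stage, for every $t\in[0,1]$.

The equalities in (a) follow by induction, since no bets were made earlier. If *bet* now has positive weight, Player 2 plays *call* forever, and $k$ stays negative. This proves (a).

If (b) fails, Player 2 plays *stop*. Two coordinates of $r$ become positive and remain so, and (8) fails forever.

For (c), let $\theta>0$ be the total weight of the moves and $\omega$ their mean parameter. Let Player 2 put weight $\varepsilon\in(0,1]$ on *stop* and the rest on the mixture $t$, and then play *stop* forever. From then on $r_e>0$, and the first component of the total payoff stays at $X+(1-\varepsilon)\theta\,\delta_e(\omega,t)$. By (8) this vector lies in $Z_e$. Taking $\varepsilon=1$, and then letting $\varepsilon\to0$, proves (c).

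By (a) and (9) we also have:

- (d) along every infinite quiet play, $w\to\infty$ and $\mu(X)\le0$ from some stage on.

*Step 4: Quiet plays are runs of the program.* When $X=0$, a move with $e\ne*$ would create a negative mass, contrary to (c). By (d) such a move is eventually made. So it is preceded by start moves, and just before it $X=c[s_0,x^0]$ for some $c>0$.

Suppose that $X=c[s,x]$ and that $\sigma$ is about to put weight on a label $e\ne*$. By (c), $s_e=s$. As long as the blocks $s_e$ and $s'_e$ are both nonzero, $X$ lies in no $Z_{e'}$ with $e'\ne e$, so no other label can be used. Each move removes its weight from the mass of block $s$. If this block were never emptied, $w$ would stay bounded. By (d), it is therefore emptied after finitely many stages.

Let $\theta_j$ and $\omega_j$ be the weights and parameters of the moves made in these stages. Then $\sum_j\theta_j=c$, and $\bar\omega=c^{-1}\sum_j\theta_j\omega_j$ lies in $\Omega_e$. If Player 2 uses the same $t$ in all these stages, the total displacement is $c\,\delta_e(\bar\omega,t)$. Block $s$ now vanishes, so the $x$-component of $\bar\omega$ equals $x$. Hence $X=c[s'_e,x']$, where $(s,x)\to(s'_e,x')$ is a legal step of the program, with input $t$ if $e$ is an input transition. Since $s'_e\ne s_0$, the next move is not a start move, and by (d) there is a next move.

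Player I now plays the program by generating a quiet play against $\sigma$. When $\sigma$ is about to begin an input transition, Player I chooses this transition, learns $t$, and uses this $t$ until the transition is complete. At all other stages he uses $t=0$, and he copies each ordinary step that results. The run is infinite. Each visit to a marked state gives $\mu(X)=c>0$, so by (d) there are finitely many such visits. ∎

### 3.6 Proofs of Theorem 6 and Corollary 7

**Proof of Theorem 6.** The first assertion follows by applying Proposition 14 to the program of Lemma 13, with $A_i=A(x^i)$.

For the converse, fix computable maps from $\{0,1\}^{\mathbb N}$ onto $\Delta(\mathcal I)$ and onto $\Delta(\mathcal J)$, and interpret the moves of Players I and II as $p^1,q^1,p^2,q^2,\dots$. If $A$ is a finite union of rational polytopes, then the distance from $\bar g^n$ to $A$ can be computed from the play to any precision. Let a machine examine all $n$ in parallel, and print one mark for each $n$ for which it verifies that this distance is positive. It prints finitely many marks exactly when $\bar g^n\in A$ for all large $n$.

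Strategies pass between the two games once a preimage is fixed for each mixed action. So the index of this machine is in $\mathcal W$ if and only if $A$ is eventually approachable. ∎

**Proof of Corollary 7.** Write $\varphi$ in prenex form. Let Player I choose the values of the existential variables and Player II those of the universal ones, in order, ignoring superfluous moves. A set is named by its indicator, and a number by the position of the first $1$ in a move. The first player who fails to name a required number loses. If neither fails, the quantifier-free part of $\varphi$ determines the winner. By the axiom of choice, Player I has a winning strategy if and only if $\varphi$ holds.

From the first $j$ digits of the finitely many relevant moves one can compute a guess of the winner that is correct for all large $j$. A machine that prints a mark whenever the guess is Player II presents this game as some $\Gamma_i$. Part 1 now follows from Theorem 6, whose proof takes place in ZFC.

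Part 2 follows from part 1, because truth in second-order arithmetic is not definable in second-order arithmetic.

For part 3, the statement that every real is constructible is equivalent in ZFC to a $\Pi^1_3$ sentence. It holds in Gödel's constructible universe and fails after a Cohen real is added ([8], Chapters 13, 14, and 25). ∎

## 4. Discussion

### 4.1 Convex Targets

In Theorem 5 all payoffs lie in the tight hyperplane, so every action of Player 1 is optimal in the tight direction. The restricted game considered in Section 4.1 of [14] is then the whole game. Thus, without (H2), assumptions (H1) and (H3) place no limit on how complicated that restricted game can be.

We do not characterize strong approachability in the absence of (H2). Proposition 4 and Theorem 5 show that a Borel characterization of it cannot also characterize eventual approachability.

The sets $A_T$ are defined by infinitely many inequalities, while the finitely described sets of Theorem 6 need not be convex. We do not know the complexity of eventual approachability for a single rational polytope. Nor do we know whether the eventually approachable convex bodies always form a coanalytic family, or how far the dimension $8$ can be lowered.

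### 4.2 Measurable Strategies

Theorem 5 is unchanged if Player 1 must use a Borel strategy, since the strategy in Lemma 10 can be taken to be Borel.

Theorem 6 does depend on allowing arbitrary strategies. Borel strategies are coded by reals, so the set of $i$ for which some Borel strategy eventually approaches $A_i$ is definable in second-order arithmetic. By part 2 of Corollary 7, it is a proper subset of $\mathcal W$. Hence some finite union of rational polytopes is eventually approachable in $G^*$, but not by any Borel strategy.

## References

[1] Bauso, D., Lehrer, E., Solan, E., and Venel, X. "Attainability in Repeated Games with Vector Payoffs," arXiv:1201.6054.

[2] Blackwell, D. (1956) "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific Journal of Mathematics*, **6**, 1–8.

[3] Blum, L. and Blum, M. (1975) "Toward a Mathematical Theory of Inductive Inference," *Information and Control*, **28**, 125–155.

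[4] Cesa-Bianchi, N. and Lugosi, G. (2006) "Prediction, Learning, and Games," Cambridge University Press.

[5] Cucker, F. (1992) "The Arithmetical Hierarchy over the Reals," *Journal of Logic and Computation*, **2**, 375–395.

[6] Fournier, G., Kuperwasser, E., Munk, O., Solan, E., and Weinbaum, A. "Approachability with Constraints," arXiv:1712.00781.

[7] Hou, T.F. (1971) "Approachability in a Two-Person Game," *The Annals of Mathematical Statistics*, **42**, 735–744.

[8] Jech, T. (2003) "Set Theory," third edition, Springer.

[9] Kechris, A.S. (1995) "Classical Descriptive Set Theory," Springer.

[10] Le Roux, S., Pauly, A., and Raskin, J.-F. "Minkowski Games," arXiv:1609.07048.

[11] Mannor, S. and Tsitsiklis, J.N. (2009) "Approachability in Repeated Games: Computational Aspects and a Stackelberg Variant," *Games and Economic Behavior*, **66**, 315–325.

[12] Minsky, M. (1967) "Computation: Finite and Infinite Machines," Prentice-Hall.

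[13] Platzer, A. "Differential Game Logic," arXiv:1408.1980.

[14] Shani, B. and Solan, E. (2014) "Strong Approachability," *Journal of Dynamics and Games*, **1**, 507–535. Numbering follows the version of December 31, 2013.

[15] Spinat, X. (2002) "A Necessary and Sufficient Condition for Approachability," *Mathematics of Operations Research*, **27**, 31–44.

[16] Tarski, A. (1951) "A Decision Method for Elementary Algebra and Geometry," University of California Press.

[17] Telgarsky, M. "Blackwell Approachability and Minimax Theory," arXiv:1110.1514.
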